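# Asymptotically optimal reduction of the sum of linear ratios problem using the flags of the feasible region

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how many ratios are needed to reproduce a sum of linear ratios problem (SLRP) with $n$ variables and arbitrarily many ratios. The feasible region is a fixed $n$-dimensional polytope with $\Phi$ flags. Each denominator is positive and varies by a factor of at most $\kappa$ on it, and the maximum norms of the ratios sum to at most $1$. Put

$$Z=\frac{(2n)!}{(n!)^4}\,\Phi\left(\frac{\ln\kappa\,\ln(1/\epsilon)}{2\pi^2}\right)^n,$$

and let $\kappa\to\infty$ and $\epsilon\to0$ with $\ln\ln\kappa=o(\ln(1/\epsilon))$. We find, up to a factor $1+o(1)$, the worst-case number of ratios that is necessary and sufficient for uniform accuracy $\epsilon$. It is $Z$ if the ratios are selected from the given ones and reweighted, and $Z/n$ if the denominators are fixed in advance. If arbitrary real ratios are allowed, it is $Z/(2n)$ for $n\ge2$ and $Z$ for $n=1$. We also prove that a deterministic method needs $(1+o(1))Z$ objective values to find an $\epsilon$-global optimal solution, and that this many suffice.

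**Keywords:** sum of linear ratios problem; global optimization; rational approximation; flags of a polytope; information complexity

**Mathematics Subject Classification:** 41A20, 41A46, 90C26, 90C32

## 1. Introduction

Sums of linear ratios with many terms and few variables arise when a small geometric object is fitted to a large data set. The minimum-area star-shaped hull of a polygon leads to problems with two variables, in which the number of ratios grows with the number of vertices [2, 7]. Multiple-view geometry gives further examples [8].

We consider the problem

$$\text{(SLRP)}:\quad\begin{cases}\min\ f(x)=\sum_{i=1}^p r_i(x),\qquad r_i(x)=\dfrac{d_i^\top x+c_i}{e_i^\top x+g_i},\\[2mm] \text{s.t. }\ x\in\chi=\{x\in\mathbb R^n\mid Ax\le b\},\end{cases}$$

where $\chi$ is bounded and has nonempty interior. A *ratio* always means a quotient of real affine functions whose denominator is positive on $\chi$. We write $\|\cdot\|$ for the maximum norm on $\chi$.

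An instance is *$\kappa$-admissible* if every denominator $\ell$ satisfies $\max_\chi\ell\le\kappa\min_\chi\ell$, and $\sum_i\|r_i\|\le1$. The second condition only fixes the scale of the objective. Let $\mathcal R_\kappa$ be the set of admissible objectives with $p=1$. The set $\mathcal C_\kappa$ of all admissible objectives is its convex hull.

The problem is NP-hard in general [13], and several methods have been designed for the case $p\gg n$. Kuno and Masaki [8] and Carlsson and Shi [6] branch in the space of the variables. Bugarin et al. [5] use semidefinite relaxations with one measure for each ratio. Recently, Zheng et al. [20] gave a branch-and-bound algorithm whose relaxation separates into $p$ small linear programs on each rectangle.

The work in all these methods grows with $p$. It is therefore natural to ask how far $p$ can be reduced before a method is applied. Two continuous objectives $f$ and $g$ have optimal values within $\epsilon$ of each other on every rectangle meeting $\chi$ if and only if $\|f-g\|\le\epsilon$. So uniform approximation is the relevant notion of equivalence.

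**Definition 1.1.** *Given $\chi$, $\kappa$ and $\epsilon$, each of the following numbers is the least $N$ with the stated property.*

- *$N_{\rm sub}$: every $\kappa$-admissible instance has weights $w_i\ge0$, at most $N$ of them nonzero, with $\|f-\sum_iw_ir_i\|\le\epsilon$.*
- *$N_{\rm fix}$: there are $N$ denominators such that every $f\in\mathcal C_\kappa$ is within $\epsilon$ of a sum of $N$ ratios with these denominators.*
- *$N_{\rm free}$: every $f\in\mathcal C_\kappa$ is within $\epsilon$ of some sum of $N$ ratios.*
- *$N_{\rm eval}$: a deterministic method that learns about $f$ only through $N$ adaptively chosen values on $\chi$ returns a point $x\in\chi$ with $f(x)\le\min_\chi f+\epsilon$, for every $f\in\mathcal C_\kappa$.*

*The approximating sums in $N_{\rm fix}$ and $N_{\rm free}$ need not be admissible.*

A *flag* of $\chi$ is a chain of faces $F_0\subset F_1\subset\dots\subset F_n=\chi$ with $\dim F_k=k$. Let $\Phi$ be the number of flags, and put

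$$R=\ln\kappa,\qquad T=\ln\frac1\epsilon,\qquad Z=\frac{(2n)!}{(n!)^4}\,\Phi\left(\frac{RT}{2\pi^2}\right)^n.\tag{1.1}$$

**Theorem 1.1.** *Fix $n\ge1$ and $\chi$, and let*

$$R\to\infty,\qquad T\to\infty,\qquad \ln R=o(T).\tag{1.2}$$

*Then*

$$N_{\rm sub}\sim Z,\qquad N_{\rm eval}\sim Z,\qquad N_{\rm fix}\sim\frac Zn,\qquad N_{\rm free}\sim\begin{cases}Z,&n=1,\\ Z/(2n),&n\ge2.\end{cases}$$

To first order, the feasible region matters only through its number of flags. Adapting the denominators to the objective gains nothing in one variable, but it gains exactly a factor of two in every higher dimension.

The closest earlier results belong to approximation theory. For $n=1$, $Z=2RT/\pi^2$ is the classical rate of Zolotarev (see [3]), and we claim no novelty in that case. In several variables, the work of Zakharyuta and Nivoche [14] expresses the linear widths of classes of holomorphic functions through a capacity. It concerns a fixed domain and arbitrary linear subspaces. Maiorov [11] found nonlinear rates for sums of ridge functions up to constant factors. Vernicos and Walsh [18] showed that flags govern volume growth in the Hilbert geometry of a polytope, which suggested the factor $\Phi R^n$.

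Random sampling [10] gives $N_{\rm sub}=O(n/\epsilon^2)$; see also [17] for the sparsification of sums in convex cones. The link between optimization and approximation that we use for $N_{\rm eval}$ is standard [15]. To the best of our knowledge, none of the four formulas in Theorem 1.1 was known for $n\ge2$.

Section 2 rewrites each ratio as a derivative of a single kernel. Section 3 constructs the reduced problems and proves the upper bounds. Section 4 proves the lower bounds and compares the constants, and Section 5 concludes.

## 2. Equivalent problem and its kernel

Constants may depend on $\chi$ and on auxiliary parameters that have been fixed. They never depend on $p$, $\kappa$, $\epsilon$ or the bandwidth $B$ introduced below. The Euclidean norm is $|\cdot|$, and $\hat g(\xi)=\int g(t)e^{-i\xi\cdot t}dt$.

Let $s_1,\dots,s_m$ be affine functions that are nonnegative on $\chi$ and define its facets. Since $\chi$ is bounded, a strictly positive combination of the facet normals is zero. We may therefore scale the $s_i$ so that $\sum_is_i\equiv1$.

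For a flag $F$, let $k_F(i)$ be the least $k$ such that $s_i$ is not identically zero on $F_k$. Define

$$z^F_j(x)=\sum_{i:\,k_F(i)=j}s_i(x),\qquad j=0,\dots,n.$$

Then $z^F$ maps $\chi$ into the simplex $\Delta=\{z\in\mathbb R^{n+1}_+\mid\sum_j z_j=1\}$. Choose $x^k$ in the relative interior of $F_k$. Every proper face is the intersection of the facets containing it, so

$$z^F_k(x^k)>0,\qquad z^F_j(x^k)=0\quad(j>k).\tag{2.1}$$

In particular, $z^F_0,\dots,z^F_n$ form a basis of the affine functions.

For $v\in\mathbb R^n$ and $z\in\Delta$, put

$$\ell_v(z)=z_0+\sum_{j=1}^ne^{v_j}z_j,\qquad\psi(v,z)=\ln\ell_v(z).$$

All derivatives of $\psi$ are taken in $v$. Since $\partial_j\psi=e^{v_j}z_j/\ell_v$, every function $c_0+c\cdot\nabla\psi(v,z^F(x))$ is a single ratio with denominator $\ell_v(z^F(x))$. The converse also holds.

**Theorem 2.1.** *There is a constant $C_0=C_0(\chi)$ such that every $r\in\mathcal R_\kappa$ has the form*

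$$r(x)=c_0+c\cdot\nabla\psi(v,z^F(x)),$$

*where $F$ is a flag, $\sum_{j=1}^n|c_j|\le C_0$, and $v$ lies in*

$$U=\{v\mid0\le v_1\le\dots\le v_n\le R+C_0\}.$$

*Proof.* Write $r=a/\ell$ with $\min_\chi\ell=1$. For a proper nonempty face $G$, let $h_G$ be the sum of those $s_i$ that vanish on $G$. Its zero set in $\chi$ is $G$.

If $\ell-1$ is not identically zero, its zero set in $\chi$ is such a face $G$. Subtract the largest multiple of $h_G$ that leaves it nonnegative. The difference vanishes on $G$ and at another vertex, hence on a larger face. Repeat until the difference is zero, and extend the resulting chain of faces to a flag $F$. This gives

$$\ell=1+\sum_{k<n}\lambda_kh_{F_k},\qquad\lambda_k\ge0.$$

Since $h_{F_k}=z^F_{k+1}+\dots+z^F_n$, we have $\ell=\ell_v(z^F)$ with $e^{v_j}=1+\lambda_0+\dots+\lambda_{j-1}$. Also $e^{v_n}z_n^F(x^n)\le\kappa$, so $v\in U$ if $C_0$ is large.

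Write $a=\sum_j a_jz_j^F$ and set $v_0=0$. By (2.1), $|a(x^k)|\le\ell(x^k)\le e^{v_k}$. Solving the triangular system for the coefficients gives $|a_k|\le Ce^{v_k}$. Finally,

$$r=a_0+\sum_{j=1}^n(a_je^{-v_j}-a_0)\,\partial_j\psi,$$

which is the required form. □

For $u\in\mathbb R^n$, let $x_F(u)\in\mathbb R^n$ be the point at which $z^F_j=e^{-u_j}z^F_0$ for all $j$. The next lemma gives each flag its own part of $\chi$.

**Lemma 2.1.** *There is a $\gamma>0$ such that, for*

$$W=\{u\mid u_j-u_{j-1}\ge\gamma,\ j=1,\dots,n\},\qquad u_0=0,$$

*the sets $x_F(W)$ lie in the interior of $\chi$ and are pairwise disjoint.*

*Proof.* Let $k=k_F(i)$. By (2.1), $s_i$ is a combination of $z^F_k,\dots,z^F_n$ in which $z^F_k$ has a positive coefficient. Hence there is a $C\ge1$ such that, for all large $\gamma$,

$$0<C^{-1}z^F_{k_F(i)}\le s_i\le z^F_{k_F(i)}\qquad\text{on }x_F(W).$$

So these points are interior. If $e^\gamma>C^2$, then $k_F(i)<k_F(i')$ holds exactly when $s_i>Cs_{i'}$ at such a point. Since $k_F$ takes every value $0,\dots,n$, the point determines $k_F$. This determines $F$, because $F_k$ is the face on which all $s_i$ with $k_F(i)>k$ vanish. □

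The constant in (1.1) comes from the norm

$$\|\xi\|_\Omega=\frac12\Big(\sum_j|\xi_j|+\Big|\sum_j\xi_j\Big|\Big)=\max\Big\{\sum_j\xi_j^+,\ \sum_j\xi_j^-\Big\}.$$

Let $\Omega$ be its closed unit ball. Summing over the orthants gives

$$\operatorname{vol}\Omega=\sum_{k=0}^n\binom nk\frac1{k!\,(n-k)!}=\frac{(2n)!}{(n!)^3}.$$

Consequently,

$$Z=\Phi\cdot\frac{R^n}{n!}\cdot\frac{\operatorname{vol}\Omega}{(2\pi)^n}\Big(\frac T\pi\Big)^n.\tag{2.2}$$

For $y\in\mathbb R^n$, let $\operatorname{osc}(y)=\max_jy_j-\min_jy_j$, where $y_0=0$ is included. We also use the multivariate logistic distribution function [12] and its density,

$$H(t)=\Big(1+\sum_{j=1}^ne^{-t_j}\Big)^{-1},\qquad h=\partial_1\cdots\partial_nH.$$

At the point $x_F(u)$, the ratio $z_0^F/\ell_v(z^F)$ equals $H(u-v)$.

**Lemma 2.2.** *(i) For $z\in\Delta$, each $\partial_j\psi(\cdot,z)$ extends holomorphically to $\{v+iy\mid\operatorname{osc}(y)<\pi\}$. Its modulus there is at most $1/\cos(\operatorname{osc}(y)/2)$.*

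*(ii) The function $1/\hat h$ extends to an entire function, and*

$$|1/\hat h(\xi)|\le e^{\pi\|\xi\|_\Omega}\quad(\xi\in\mathbb R^n),\qquad|1/\hat h(\zeta)|\le Ce^{C|\zeta|}\quad(\zeta\in\mathbb C^n).$$

*Proof.* (i) The arguments of the terms of $\ell_{v+iy}(z)$ lie in an interval of length $\operatorname{osc}(y)$. Projection on its middle direction gives $|\ell_{v+iy}(z)|\ge\cos(\operatorname{osc}(y)/2)\,\ell_v(z)$.

(ii) If $E_0,\dots,E_n$ are independent standard exponential variables, the vector $(\ln(E_0/E_j))_{j=1}^n$ has distribution function $H$. Hence

$$\hat h(\zeta)=\prod_{j=0}^n\Gamma(a_j),\qquad a_0=1-i\sum_j\zeta_j,\quad a_j=1+i\zeta_j\ \ (j\ge1).$$

The first bound follows from $|\Gamma(1+it)|^2=\pi t/\sinh\pi t\ge e^{-\pi|t|}$.

Stirling's formula and the reflection formula give, for all complex $a$,

$$\ln|1/\Gamma(a)|\le-\operatorname{Re}a\,\ln(1+|a|)+C(1+|a|).$$

Put $a_*=1+\max_j|a_j|$. Since $\sum_ja_j=n+1$,

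$$-\sum_j\operatorname{Re}a_j\ln(1+|a_j|)\le\sum_j\operatorname{Re}a_j\ln\frac{a_*}{1+|a_j|}\le(n+1)a_*.$$

This proves the second bound. □

**Remark 2.1.** We will use the standard Fekete points. Let $V$ be a $d$-dimensional space of real continuous functions on a compact set. Choose $d$ points that maximize the absolute value of the interpolation determinant. By Cramer's rule, the corresponding Lagrange basis functions have modulus at most $1$.

## 3. Reduction method and its theoretical analysis

We place nodes in $v$-space and approximate the objective by derivatives of $\psi$ of orders $1,\dots,D$ at these nodes. Each node carries

$$b_D=\binom{D+n}{n}-1$$

derivatives. For $D=1$, a node is one ratio. For large $D$ and $n\ge2$, we show that a node can be replaced by about $b_D/(2n)$ real ratios.

### 3.1. Placement rule

**Lemma 3.1.** *Let $K$ be a complex space of Laurent polynomials in $d\ge1$ variables. Suppose that the exponents lie in a product of $d$ sets of at most $M$ integers, and that $\dim K>DM^{d-1}$. Then the map*

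$$g\mapsto(\partial^\alpha g(\zeta))_{|\alpha|\le D}$$

*on $K$ is surjective for all $\zeta\in(\mathbb C\setminus\{0\})^d$ outside the zero set of a nonzero Laurent polynomial.*

*Proof.* Choose a monic basis $(g_q)$ of $K$ with distinct lexicographic leading exponents $q$. A nonzero polynomial of degree at most $D$ has at most $DM^{d-1}$ zeros in the given product set. So the matrix $(q^\alpha)$, with rows $|\alpha|\le D$, has full row rank. Select columns that form a nonsingular square matrix.

For these columns, $\det((\zeta\partial_\zeta)^\alpha g_q)$ has the nonzero coefficient $\det(q^\alpha)$ at $\zeta^{\sum q}$. Wherever this determinant is nonzero, the map is surjective. □

The next lemma is a periodic sampling theorem of the kind introduced by Papoulis [16], at nearly the density suggested by Landau's theorem [9]. For a vector field $Y$ and a discrete set $\Lambda$, write

$$\operatorname{curl}Y=(\partial_jY_k-\partial_kY_j)_{j<k},\qquad\|Y\|_\Lambda^2=\sum_{\lambda\in\Lambda}\sum_{|\alpha|<D}|\partial^\alpha Y(\lambda)|^2.$$

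**Lemma 3.2.** *For $D\ge1$ and $\eta>0$, there is a finite union $\Lambda\subset\mathbb R^n$ of cosets of a lattice, with density at most*

$$(1+\eta)\frac{\operatorname{vol}\Omega}{(2\pi)^n\,b_D},$$

*such that every $Y\in L^2(\mathbb R^n;\mathbb C^n)$ with $\hat Y$ supported in $\Omega$ satisfies*

$$\|Y\|_2\le C\big(\|Y\|_\Lambda+\|\operatorname{curl}Y\|_2\big).\tag{3.1}$$

*Proof.* Let $M$ be a large integer. For $\theta\in[0,1]^n$, put $\Xi_\theta=\{q\in\mathbb Z^n\mid\theta+q\in M\Omega\}$. Uniformly in $\theta$, we have $|\Xi_\theta|=M^n\operatorname{vol}\Omega+O(M^{n-1})$. Consider the fields

$$P(t)=\sum_{q\in\Xi_\theta}y_q\,e^{i(\theta+q)\cdot t/M},\qquad y_q\in\mathbb C^n.$$

Call a list of points *determining for $\theta$* if the only such field that is curl-free, and whose derivatives of order less than $D$ vanish at all these points, is zero.

First fix $\theta$. In the scalar span of the same exponentials, let $K$ consist of the functions whose derivatives of orders $1,\dots,D$ vanish at the points chosen so far. While $\dim K>D(2M+1)^{n-1}$, apply Lemma 3.1 in the variables $\zeta_j=e^{it_j/M}$, after removing the factor $e^{i\theta\cdot t/M}$. A nonzero Laurent polynomial cannot vanish on the whole unit torus. So some real point lowers $\dim K$ by $b_D$.

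After at most $|\Xi_\theta|/b_D$ steps, $\dim K=O(M^{n-1})$. Every curl-free field $P$ is a gradient from the scalar span plus a constant. The surviving fields therefore form a space of dimension $O(M^{n-1})$, and each further point can lower that dimension by at least one. Thus there is a determining list of

$$S_0=M^n\operatorname{vol}\Omega/b_D+O(M^{n-1})$$

points, where $S_0$ does not depend on $\theta$.

Next we find one list that works for all $\theta$. A list $t_1,\dots,t_{S_0}$ is determining exactly when a certain matrix has full column rank. After its rows are scaled, the entries are Laurent polynomials in the numbers $\zeta_{sj}=e^{it_{sj}/M}$, with coefficients in $\mathbb Q(i,\theta)$. Some maximal minor is a nonzero Laurent polynomial, by the preceding paragraph. Hence the list is determining whenever the $\zeta_{sj}$ are algebraically independent over $\mathbb Q(\theta)$.

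Choose $S=S_0+n$ real points whose $\zeta_{sj}$ are algebraically independent over $\mathbb Q$. The field $\mathbb Q(\theta)$ has transcendence degree at most $n$. So after at most $n$ points are deleted, the remaining $\zeta_{sj}$ are independent over $\mathbb Q(\theta)$. This list is determining for every $\theta$.

It follows that, with one constant for all $\theta$,

$$\sum_q|y_q|^2\le C\Big(\sum_{s=1}^S\sum_{|\alpha|<D}|\partial^\alpha P(t_s)|^2+\sum_q|(\theta+q)\wedge y_q|^2\Big).\tag{3.2}$$

Otherwise, take unit vectors $(y_q)$ along which the bracket tends to zero. Pass to a subsequence on which $\theta$ and $(y_q)$ converge and the index set is constant. Since $\Omega$ is closed, this index set lies in the one for the limit of $\theta$. The limit field contradicts the determining property.

Finally, let $\Lambda=\{t_1,\dots,t_S\}+2\pi M\mathbb Z^n$. Its density $S/(2\pi M)^n$ satisfies the stated bound for large $M$. With $y_q=\hat Y((\theta+q)/M)$, Fourier inversion gives

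$$\partial^\alpha Y(t_s+2\pi Mk)=(2\pi M)^{-n}\int_{[0,1]^n}\partial^\alpha P(t_s)\,e^{2\pi i\theta\cdot k}\,d\theta\qquad(k\in\mathbb Z^n).$$

Integrating (3.2) over $\theta$ and using Parseval's identity proves (3.1). □

### 3.2. Convergence analysis

**Theorem 3.1.** *Fix $D\ge1$ and $\eta\in(0,1)$, and take $\Lambda$ from Lemma 3.2. There are $L$ and $B_0$ with the following property. For $B\ge B_0$ and $v^0\in\mathbb R^n$, each function $\partial_j\psi(v^0,\cdot)$ is within $e^{-(\pi-\eta)B}$, uniformly on $\Delta$, of the real span of*

$$\partial^\alpha\psi(\lambda,\cdot),\qquad1\le|\alpha|\le D,\quad\lambda\in B^{-1}\Lambda,\quad|\lambda-v^0|\le L.$$

*Proof.* Let $\nu$ be a signed measure on $\Delta$ of total variation at most $1$ that annihilates this span. Put

$$X(v)=\int\nabla\psi(v,z)\,d\nu(z).$$

By the Hahn–Banach theorem, it suffices to show that $|X(v^0)|\le e^{-(\pi-\eta)B}$.

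The field $X$ is curl-free and satisfies the bounds of Lemma 2.2(i). In particular, each of its derivatives is bounded on $\mathbb R^n$. Those of order less than $D$ vanish at the listed nodes. For a small $\beta>0$, set

$$L=\frac2{\sqrt\beta},\qquad w(t)=e^{-\beta|t-Bv^0|^2/B},\qquad Y(t)=w(t)X(t/B).$$

In the ball $|t-Bv^0|\le LB$, all terms of $\|Y\|_\Lambda$ vanish and $|\nabla w|\le4\sqrt\beta\,w$. Outside the ball, $w$ is at most $e^{-4B}$ and has a Gaussian tail. Since $\operatorname{curl}Y=\nabla w\wedge X(\cdot/B)$, we get

$$\|Y\|_\Lambda\le B^{O(1)}e^{-4B},\qquad\|\operatorname{curl}Y\|_2\le4\sqrt\beta\,\|Y\|_2+B^{O(1)}e^{-4B}.\tag{3.3}$$

For each $\xi$, there is a $y\in\{0,1\}^n\cup\{0,-1\}^n$ with $\xi\cdot y=\|\xi\|_\Omega$. Shift the contour of the Fourier integral by $-i(\pi-\beta)By$, as Lemma 2.2(i) permits. This gives

$$|\hat Y(\xi)|\le C_\beta B^{n/2}\exp\big(n\pi^2\beta B-(\pi-\beta)B\|\xi\|_\Omega\big).$$

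Write $Y=Y_0+Y_1$, where $\hat Y_0$ is the restriction of $\hat Y$ to $\Omega$. The Sobolev norm of $Y_1$ of order $D+n$ is then $O(E)$, where

$$E=B^{n/2}e^{-(\pi-\beta-n\pi^2\beta)B}.$$

By the local Sobolev inequality, $\|Y_1\|_\Lambda$ and $\|Y_1\|_\infty$ are also $O(E)$.

Applying (3.1) to $Y_0$ and using (3.3) yields

$$\|Y\|_2\le C_1\sqrt\beta\,\|Y\|_2+O(E),$$

where $C_1$ does not depend on $\beta$. Choose $\beta$ with $C_1\sqrt\beta\le1/2$ and $(1+n\pi^2)\beta<\eta$. Then $\|Y\|_2=O(E)$. Since $\Omega$ is bounded,

$$|X(v^0)|=|Y(Bv^0)|\le C\|Y_0\|_2+\|Y_1\|_\infty=O(E).$$

This is at most $e^{-(\pi-\eta)B}$ for large $B$, uniformly in $v^0$ and $\nu$. □

### 3.3. Merging rule

Let $\Pi$ be the space of real polynomials of degree at most $D$ in $n$ variables, and fix a norm $\|\cdot\|_*$ on its dual. A functional $g\mapsto c\cdot\nabla g(v)$ has $2n$ parameters. So one may hope to write every functional that vanishes on constants with about $b_D/(2n)$ such terms.

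Over the real numbers, a parameter count does not prove this. The general bound of Blekherman and Teitler [4] loses a factor of two, which is the whole gain we seek. We avoid this loss by using the fact that a gradient has zero circulation around a circle. The successive specialization of points to curves is in the spirit of the Horace method [1].

**Theorem 3.2.** *Let $n\ge2$. For every $D\ge1$, there are an integer*

$$S_D\le\frac{b_D}{2n}+O_n(D^{n-1})$$

*and a constant $C$ such that every linear functional $\phi$ on $\Pi$ with $\phi(1)=0$ has the form*

$$\phi(g)=\sum_{j=1}^{S_D}c^j\cdot\nabla g(v^j),\qquad v^j,c^j\in\mathbb R^n,\quad|v^j|\le C,\quad|c^j|\le C\|\phi\|_*.$$

*Proof.* A *configuration* of size $S$ is a list $(v^j,c^j)_{j\le S}$, and its functional is $g\mapsto\sum_j c^j\cdot\nabla g(v^j)$. Say that a subspace $K\subseteq\Pi$ has *cost at most $S$* if the following holds. For every compact subset of the annihilator $K^\perp$ and every $\delta>0$, one can assign continuously to each $\phi$ in that subset a configuration of size $S$ whose functional is within $\delta$ of $\phi$. The space $\Pi$ has cost $0$.

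*(a) Adding a configuration.* Suppose that $K$ has cost at most $S$, and that the functional $\phi_0$ of a configuration $(v^j,c^j)_{j\le k}$ lies in $K^\perp$. We claim that

$$K'=\{g\in K\mid\nabla g(v^j)=0,\ \nabla^2g(v^j)c^j=0,\ j=1,\dots,k\}$$

has cost at most $S+k$.

Every element of $(K')^\perp$ has the form

$$g\mapsto\phi(g)+\sum_j\big(\dot c^j\cdot\nabla g(v^j)+\dot v^j\cdot\nabla^2g(v^j)c^j\big),\qquad\phi\in K^\perp.$$

We can choose $\phi$ and the vectors $\dot c^j,\dot v^j$ to depend linearly on that element. It is then the limit, as $\tau\to0$, of

$$g\mapsto(\phi-\phi_0/\tau)(g)+\sum_j(c^j/\tau+\dot c^j)\cdot\nabla g(v^j+\tau\dot v^j),$$

uniformly on compact sets. Fix a small $\tau$. The sum is the functional of a configuration of size $k$. The first term ranges over a compact subset of $K^\perp$, so it can be approximated continuously with size $S$. This proves the claim.

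*(b) Choosing circles.* Put $\zeta=v_1+iv_2$, $\vartheta=\arg\zeta$ and $w=(|\zeta|^2,v_3,\dots,v_n)$. Fixing $w$ with $w_1>0$ defines a circle. We choose such circles one at a time. Let $K^{(s)}$ consist of the $g\in\Pi$ whose gradient vanishes on the first $s$ circles.

This space is invariant under rotation in $\vartheta$. Its complexification is therefore the direct sum of spaces $K^{(s)}_a$ of angular frequency $a$, where $|a|\le D$. The frequencies $a$ and $-a$ are complex conjugate.

For $a\ge1$, the elements of $K_a^{(0)}$ are the polynomials $\zeta^aP(w)$ of degree at most $D$ in $v$. Their dimensions $e_a$ satisfy

$$e_1\ge e_2\ge\dots\ge e_D,\qquad e_1\le(D+1)^{n-1},\qquad\sum_{a=1}^De_a\le b_D/2.$$

The gradient of $\zeta^aP(w)$ vanishes on a circle exactly when $P$ and its $n-1$ first derivatives vanish at the corresponding $w$.

By Lemma 3.1, applied to first derivatives in $n-1$ variables, a generic circle lowers $\dim K_a^{(s)}$ by $n$ whenever this dimension exceeds $(D+1)^{n-2}$. It lowers any positive dimension by at least one. Choose each circle generic for all $a\ge1$ at once. Then

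$$K_a^{(s)}=0\quad\text{for}\quad s\ge s_a:=\lceil e_a/n\rceil+(D+1)^{n-2}.$$

*(c) The cost of one circle.* For $1\le s\le s_1$, put

$$k_s=1+|\{a\mid1\le a\le D,\ s_a\ge s\}|.$$

The numbers $s_a$ are nonincreasing, so every $g\in K^{(s-1)}$ has only frequencies $|a|<k_s$.

Take $k_s$ equally spaced points $v^j$ on the $s$-th circle, and let $c^j=\partial v/\partial\vartheta$ at $v^j$. The functional of this configuration is $\sum_j\partial_\vartheta g(v^j)$. It vanishes on $K^{(s-1)}$, because $\partial_\vartheta g$ has mean zero on the circle and degree less than $k_s$. So part (a) applies.

If $g\in K'$, the restriction of $\nabla g$ to the circle has a double zero at every $v^j$. The same is true of $\partial_\vartheta g$ and of each $\partial_{w_l}g$. These are trigonometric polynomials of degree less than $k_s$ with $2k_s$ zeros, so they vanish identically. Hence $K'=K^{(s)}$.

It follows that $K^{(s_1)}$ has cost at most

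$$\sum_{s=1}^{s_1}k_s=s_1+\sum_{a=1}^Ds_a\le\frac{b_D}{2n}+O_n(D^{n-1}).$$

Only the frequency $0$ remains, and it has dimension at most $(D+1)^{n-1}$. While a nonconstant polynomial remains, apply (a) with $k=1$ and $c^1=0$ at a point where its gradient is nonzero. Thus the space of constants has cost at most a number $S_D$ of the stated size.

*(d) Exact representation.* Let $J=\{\phi\mid\phi(1)=0\}$. On the closed unit ball of $J$, we now have a continuous choice of configurations whose functionals $\Theta(\phi)\in J$ satisfy $\|\Theta(\phi)-\phi\|_*\le1/2$.

If $\phi^*\in J$ and $\|\phi^*\|_*\le1/2$, the map $\phi\mapsto\phi^*+\phi-\Theta(\phi)$ sends this ball into itself. By Brouwer's theorem it has a fixed point, at which $\Theta(\phi)=\phi^*$. The configurations used form a compact set. Scaling the vectors $c^j$ completes the proof. □

**Corollary 3.1.** *Let $n\ge2$ and $\lambda\in\mathbb R^n$. Every real combination*

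$$\sum_{1\le|\alpha|\le D}a_\alpha\,\partial^\alpha\psi(\lambda,z^F(x))$$

*is a uniform limit on $\chi$ of sums of $S_D$ ratios.*

*Proof.* Apply Theorem 3.2 to $\phi_\tau(g)=\sum a_\alpha\tau^{-|\alpha|}\partial^\alpha g(0)$. As $\tau\to0$, this gives $|v^j|=O(1)$ and $|c^j|=O(\tau^{-D})$.

Let $g(y)=\psi(\lambda+\tau y,z)$. For bounded $y$, its gradient differs from that of its Taylor polynomial of degree $D$ by $O(\tau^{D+1})$, uniformly in $z\in\Delta$. The given combination therefore equals

$$\sum_{j=1}^{S_D}\tau c^j\cdot\nabla\psi(\lambda+\tau v^j,z^F(x))+O(\tau),$$

and each term of this sum is one ratio. □

### 3.4. Reduction method and complexity analysis

**Reduction steps:**

**Step 0:** Choose $D$ and $\eta$, and take $\Lambda$ and $L$ from Theorem 3.1. Define $B$ by $C_0e^{-(\pi-\eta)B}=\epsilon/2$. Let $\mathcal N$ be the set of points of $B^{-1}\Lambda$ within distance $L$ of $U$. Let $V$ be the real span of $1$ and the functions $\partial^\alpha\psi(\lambda,z^F(x))$, over all flags $F$, all $\lambda\in\mathcal N$ and all $1\le|\alpha|\le D$.

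**Step 1:** Discard zero ratios, and put $\omega_i=\|r_i\|$. By Theorems 2.1 and 3.1, choose $\tilde r_i\in V$ within $\epsilon/2$ of $r_i/\omega_i$. Then $\tilde f=\sum_i\omega_i\tilde r_i$ satisfies $\|f-\tilde f\|\le\epsilon/2$.

**Step 2:** To obtain fixed denominators, take $D=1$ and return $\tilde f$.

**Step 3:** To obtain a subset of the given ratios, take $D=1$. By Carathéodory's theorem, choose $\omega_i'\ge0$, at most $\dim V+1$ of them nonzero, with $\sum\omega_i'\tilde r_i=\tilde f$ and $\sum\omega_i'=\sum\omega_i$. Return $\sum(\omega_i'/\omega_i)r_i$.

**Step 4:** To obtain free ratios when $n\ge2$, take $D$ large. Apply Corollary 3.1 to the part of $\tilde f$ at each pair $(F,\lambda)$, with total error at most $\epsilon/2$.

**Theorem 3.3.** *As $R,T\to\infty$,*

$$N_{\rm sub}\le(1+o(1))Z,\qquad N_{\rm free}\le N_{\rm fix}\le(1+o(1))Z/n,$$

*and $N_{\rm free}\le(1+o(1))Z/(2n)$ for $n\ge2$. Under (1.2), also $N_{\rm eval}\le(1+o(1))Z$.*

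*Proof.* Fix $D$ and $\eta$. The $L$-neighborhood of $U$ has volume $(1+o(1))R^n/n!$, and $B\sim T/(\pi-\eta)$. By Lemma 3.2 and (2.2), the number of pairs $(F,\lambda)$ is

$$\Phi|\mathcal N|\le(1+O(\eta)+o(1))\frac Z{b_D},\tag{3.4}$$

where the constant in $O(\eta)$ depends only on $n$.

For $D=1$, we have $b_1=n$. Each pair contributes one ratio whose denominator does not depend on $f$, and the constant term can be absorbed into any numerator. Hence $N_{\rm fix}\le\Phi|\mathcal N|$.

The output of Step 3 is within $\epsilon/2$ of $\tilde f$. Hence $N_{\rm sub}\le\dim V+1\le n\Phi|\mathcal N|+2$.

Step 4 gives $N_{\rm free}\le S_D\Phi|\mathcal N|$, and $S_D/b_D\le1/(2n)+O_n(1/D)$. The bounds on these three numbers follow from (3.4) by letting $\eta\to0$ and $D\to\infty$.

For $N_{\rm eval}$, construct $V$ with $D=1$ and with $\epsilon^{1+\eta}$ in place of $\epsilon$. Its dimension is $d\le(1+O(\eta)+o(1))Z$. Evaluate $f$ at $d$ Fekete points of $V$, and let $g\in V$ be the interpolant. By Remark 2.1, $\|f-g\|\le(d+1)\epsilon^{1+\eta}$. Condition (1.2) gives $\ln d=o(T)$, so this error is eventually at most $\epsilon/2$. A minimizer of $g$ is then an $\epsilon$-global optimal solution for $f$. Letting $\eta\to0$ completes the proof. □

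**Remark 3.1.** The instance returned by Step 3 is again $\kappa$-admissible. On it, the algorithm of [20] solves at most $(1+o(1))Z$ linear programs per rectangle, whatever the original value of $p$. An $\epsilon$-global optimal solution of the reduced problem is a $3\epsilon$-global optimal solution of (SLRP).

## 4. Lower bounds and comparisons

All four lower bounds follow from one statement: admissible objectives can take arbitrary small values at nearly $Z$ points.

**Theorem 4.1.** *For every $\eta\in(0,1)$, there is a $\delta>0$ such that the following holds eventually under (1.2). There are points $x_1,\dots,x_M\in\chi$, with $(1-\eta)Z\le M\le Z$, such that*

$$[-\rho,\rho]^M\subseteq\{(f(x_1),\dots,f(x_M))\mid f\in\mathcal C_\kappa\},\qquad\rho=\epsilon^{1-\delta}.$$

*Proof.* Fix a small $\beta\in(0,1)$, and put

$$\sigma=\pi+n\pi^2\beta,\qquad B=\frac T{\sigma+2\beta}.$$

*(a) Gaussian packets as integrals of ratios.* For $q\in\mathbb R^n$ and $\omega\in B\Omega$, consider the packet

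$$G(u)=e^{i\omega\cdot u-\beta B|u-q|^2}.$$

By Lemma 2.2(ii), $\hat G/\hat h$ is the Fourier transform of a Schwartz function $\mu_0$. Integration by parts gives

$$G=h*\mu_0=H*\mu,\qquad\mu=\partial_1\cdots\partial_n\mu_0.$$

Shifting the inversion integral by $iy$, for any $y\in\mathbb R^n$, gives

$$|\mu(v)|\le C\int\frac{|\xi+iy|^n}{|\hat h(\xi+iy)|}\exp\Big(-y\cdot(v-q)+\frac{|y|^2-|\xi-\omega|^2}{4\beta B}\Big)d\xi.$$

First take $y=0$. Use the first bound in Lemma 2.2(ii) and $\|\xi\|_\Omega\le B+\sqrt n\,|\xi-\omega|$. Completing the square gives $|\mu(v)|\le B^{O(1)}e^{\sigma B}$.

Next take $y=2\beta B(v-q)$. The second bound in that lemma gives, for large $B$,

$$|\mu(v)|\le\exp\big(CB+CB|v-q|-\beta B|v-q|^2\big).$$

So there is a constant $L_0\ge1$ for which the integral of $|\mu|$ over $|v-q|>L_0$ is at most $e^{-B}$. Let $\tilde\mu$ be the restriction of $\mu$ to $|v-q|\le L_0$. Since $0\le H\le1$,

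$$\|G-H*\tilde\mu\|_\infty\le e^{-B},\qquad\int|\tilde\mu|\le B^{O(1)}e^{\sigma B}.\tag{4.1}$$

*(b) The points.* Fix a large $L_1$, and take a grid of closed cubes of side $L_1$ separated by gaps of width $L_0$. Keep the cubes whose $L_0$-neighborhoods lie in $W\cap[0,R]^n$. Their number is $(1+o(1))R^n/(n!\,(L_1+L_0)^n)$.

The real trigonometric polynomials with period $L_1$ in each variable and frequencies in $B\Omega$ form a space of dimension $(1+o(1))(L_1B/2\pi)^n\operatorname{vol}\Omega$. Choose Fekete points for this space in each retained cube.

Let $k$ index the triples consisting of a flag $F$, a retained cube $Q$ and a Fekete point $u^k\in Q$. Put $x_k=x_F(u^k)$. By (2.2), the number $M$ of triples satisfies

$$\frac MZ\to\Big(\frac\pi{\sigma+2\beta}\cdot\frac{L_1}{L_1+L_0}\Big)^n.$$

Choose $\beta$ and then $L_1$ so that this limit lies in $(1-\eta,1)$. Note that $\ln M=o(B)$ by (1.2).

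*(c) Interpolation.* Let $P_k$ be the Lagrange polynomial of $u^k$ in its cube $Q$. It is bounded by $1$ everywhere, and so are its Fourier coefficients. Put

$$w_Q(u)=\int_Qe^{-\beta B|u-q|^2}dq,\qquad G_k=\frac{w_QP_k}{w_Q(u^k)}.$$

We have $w_Q\ge cB^{-n/2}$ on $Q$ for a constant $c>0$. At distance at least $1$ from $Q$, we have $w_Q\le L_1^ne^{-\beta B}$. Also, $G_k$ is a superposition of packets centered in $Q$, with total weight $B^{O(1)}$.

Apply (4.1) to these packets and take real parts. This gives a real function $\mu_k$, supported in $[0,R]^n$, with

$$\|G_k-H*\mu_k\|_\infty\le B^{O(1)}e^{-B},\qquad\int|\mu_k|\le B^{O(1)}e^{\sigma B}.$$

Define

$$f_k(x)=\int\frac{z_0^F(x)}{\ell_v(z^F(x))}\,\mu_k(v)\,dv.$$

Each ratio in this integral lies in $\mathcal R_\kappa$, since $1\le\ell_v\le\kappa$ on $\Delta$. Every interior point of $\chi$ equals $x_F(u)$ for some $u$, and there $f_k=(H*\mu_k)(u)$.

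If $x_l$ comes from the same flag and cube as $x_k$, the corresponding value of $G_k$ is $\delta_{kl}$. Otherwise $x_l=x_F(u)$ with $u$ at distance at least $L_0$ from $Q$. For a different flag, this holds because $u\notin W$ by Lemma 2.1. Hence

$$|f_k(x_l)-\delta_{kl}|\le B^{O(1)}e^{-\beta B}\le\frac1{2M}$$

eventually, for all $k$ and $l$.

Put $\rho=e^{-(\sigma+\beta)B}=\epsilon^{1-\delta}$, where $\delta=\beta/(\sigma+2\beta)$. By the last estimate, every vector in $[-\rho,\rho]^M$ is the vector of values of some $\sum_k\alpha_kf_k$ with $|\alpha_k|\le2\rho$. The total weight of the ratios in this combination is at most

$$2M\rho\,B^{O(1)}e^{\sigma B}\le1.$$

The vector therefore lies in the closed convex hull of the value vectors of the ratios $\pm z_0^F/\ell_v(z^F)$, with $v\in[0,R]^n$ and $F$ any flag. These value vectors form a compact set, so a finite convex combination suffices. □

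We also need Warren's theorem [19]. It states that $s\ge k$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4eds/k)^k$ sign vectors in $\{-1,1\}^s$.

**Theorem 4.2.** *Under (1.2),*

$$N_{\rm sub},\,N_{\rm eval}\ge(1-o(1))Z,\qquad N_{\rm fix}\ge(1-o(1))\frac Zn,\qquad N_{\rm free}\ge(1-o(1))\frac Z{2n}.$$

*For $n=1$, moreover, $N_{\rm free}\ge(1-o(1))Z$.*

*Proof.* Take the points of Theorem 4.1. Since $\ln M=o(T)$, we eventually have $\rho>6M\epsilon$. It suffices to prove the bounds with $M$ in place of $Z$, and then let $\eta\to0$.

*Subsets.* The value vectors of $\mathcal R_\kappa$ form a bounded set spanning $\mathbb R^M$. Choose $r_1,\dots,r_M\in\mathcal R_\kappa$ for which $|\det(r_i(x_k))|$ is at least half of its supremum. By Cramer's rule, every value vector of $\mathcal R_\kappa$ has coordinates of modulus at most $2$ in this basis. By convexity, so does every point of $[-\rho,\rho]^M$. Hence

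$$\Big\|\sum_i\alpha_ir_i\Big\|\ge\frac\rho2\max_i|\alpha_i|.$$

Any reweighting of the admissible instance $\sum_ir_i/M$ that omits a ratio has error at least $\rho/(2M)>\epsilon$. Thus $N_{\rm sub}\ge M$.

*Evaluations.* Suppose that a method uses $N<M-1$ values, and run it on the zero function. Choose $f_k\in\mathcal C_\kappa$ with $f_k(x_l)=\rho\delta_{kl}$. Some combination $f=\sum\alpha_kf_k$ with $\sum|\alpha_k|=1$ vanishes at all queried points and at the returned point.

Both $f$ and $-f$ lie in $\mathcal C_\kappa$, and the method returns the same point for each of them. One of them has minimum at most $-\rho/M<-\epsilon$, so the method fails. Thus $N_{\rm eval}\ge M-1$.

*Fixed denominators.* Sums with $N$ given denominators form a space of dimension at most $nN+1$. If $nN+1<M$, some $y\in\mathbb R^M$ with $\sum|y_k|=1$ annihilates all their value vectors. An objective with $f(x_k)=\rho\operatorname{sgn}y_k$ is then at distance at least $\rho$ from the space. Thus $nN_{\rm fix}+1\ge M$.

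*Free ratios.* Put $N=N_{\rm free}$, and move the origin into $\chi$. Every sum of $N$ ratios has the form

$$g(x)=c+\sum_{i=1}^N\frac{d_i^\top x}{1+e_i^\top x},$$

with $k=2nN+1$ parameters. We may assume $k\le M$.

Let $q=\lfloor\rho/(3\epsilon)\rfloor$. Each of the $q^M$ vectors with entries in $\{0,3\epsilon,\dots,3(q-1)\epsilon\}$ is within $\epsilon$, in every entry, of the value vector of some such $g$. These approximations give distinct strict sign vectors for the $Mq$ polynomials in the parameters

$$\Big(g(x_l)-3\epsilon\big(j+\tfrac12\big)\Big)\prod_{i=1}^N(1+e_i^\top x_l),\qquad1\le l\le M,\quad0\le j<q.$$

Their degrees are at most $N+1\le k$. Warren's theorem gives $q^M\le(4eMq)^k$. Since $\ln q\sim\delta T$ and $\ln M=o(T)$, we obtain $2nN+1\ge(1-o(1))M$.

Finally, let $n=1$. Choose $f$ with alternating values $\pm\rho$ at the ordered points. An $\epsilon$-approximation is nonzero and has at least $M-1$ zeros. A nonzero sum of $N$ ratios in one variable has at most $N$ zeros. Thus $N_{\rm free}\ge M-1$. □

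Theorems 3.3 and 4.2 together prove Theorem 1.1. Table 1 compares the constants for some common feasible regions.

**Table 1.** Limits of $N/(\ln\kappa\,\ln(1/\epsilon))^n$ under (1.2).

| Feasible region | $\Phi$ | $N_{\rm sub}$, $N_{\rm eval}$ | $N_{\rm fix}$ | $N_{\rm free}$ |
|---|---|---|---|---|
| Interval | $2$ | $2/\pi^2$ | $2/\pi^2$ | $2/\pi^2$ |
| Polygon with $m$ sides | $2m$ | $3m/(4\pi^4)$ | $3m/(8\pi^4)$ | $3m/(16\pi^4)$ |
| 3-polytope with $E$ edges | $4E$ | $5E/(18\pi^6)$ | $5E/(54\pi^6)$ | $5E/(108\pi^6)$ |
| Box in $\mathbb R^4$ | $384$ | $35/(12\pi^8)$ | $35/(48\pi^8)$ | $35/(96\pi^8)$ |

**Remark 4.1.** Some relation between $\kappa$ and $\epsilon$ is necessary in Theorem 1.1. Sampling the ratios with probabilities proportional to $\|r_i\|$ gives $N_{\rm sub}=O(n/\epsilon^2)$ for every $\kappa$, by [10]. Indeed, the inequalities $r_i(x)>t$ are linear in $x$, so the relevant pseudo-dimension is at most $n+1$. This bound is $o(Z)$ when $T\to\infty$ and $T\le\frac n2\ln R$.

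## 5. Conclusions

For a fixed polytope and under condition (1.2), we have found the exact leading term of the worst-case number of ratios needed to reproduce an admissible problem (SLRP). The formulas cover selected ratios, fixed denominators and free real ratios. We have also found the leading term of the number of objective values needed by a deterministic global method. None of these numbers depends on $p$, and their leading terms depend on the feasible region only through its dimension and its number of flags.

The results are asymptotic. We have not estimated the $o(1)$ terms or the bit complexity of the constructions, and the merging rule may produce large numerators. It remains to find numerically stable reductions with the same constants, and to determine the counts when $\ln(1/\epsilon)$ is comparable to $\ln\ln\kappa$.
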